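# Weighted Samples for Average Distance Queries in $\ell_p$: Matching Bounds through a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chechik, Cohen and Kaplan showed that, in any metric space, a weighted sample of $O(\epsilon^{-2})$ points estimates the average distance from a query to a data set with coefficient of variation $\epsilon$. We characterize how far the exponent $2$ can be lowered in $\ell_p$ spaces of unbounded dimension, for $1<p<\infty$. The same characterization holds in every family of metrics closed under scaling and $\ell_p$-products. The optimal exponent is a threshold $\sigma$ defined by the singular values of the kernel $e^{-\mathrm{dist}^p}$. Samples of size $\tilde O(\epsilon^{-\sigma})$ always exist, and every summary, whether or not it is a sample, needs $\epsilon^{-\sigma+o(1)}$ bits.

For $\ell_p$, the threshold is $1$ when $p\le2$. When $p>2$ it is at least $2p/(p+2)$ and strictly below $2$. We do not obtain a closed form, but an example on four points of the line shows that the natural guess $2p/(p+2)$ is false for every $p\ge3$. For Schatten $p$-norms with $p\ne2$, the exponent $2$ is optimal.

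## 1 Introduction

The average distance from a point to a data set measures how central the point is and how well it fits a cluster. For a multiset $V$ of $n$ points in a metric space $X$ and a query $z\in X$, let
$$W(z)=\sum_{v\in V}\mathrm{dist}(z,v).$$
A *weighted sample* consists of a subset $S\subseteq V$ and weights $w_v$, chosen before the query is known. It provides the estimate $\hat W(z)=\sum_{v\in S}w_v\,\mathrm{dist}(z,v)$.

Chechik, Cohen and Kaplan [6] constructed unbiased samples of size $O(\epsilon^{-2})$ whose coefficient of variation (CV) is at most $\epsilon$ for each query. Their bound is independent of $n$ and of the dimension, and it uses only the triangle inequality. We ask for the best dimension-free bound when the points lie in $\ell_p$.

A simple instance suggests an answer. Let $V$ consist of the $n$ standard unit vectors, and let $z$ have independent entries $\pm n^{-1/p}$. The $n$ distances are independent and fluctuate by about $n^{-1/p}$. Omitting half of the points therefore costs a relative error of about $n^{-1/2-1/p}$. This suggests the sample size $\epsilon^{-2p/(p+2)}$, which interpolates between $1/\epsilon$ at $p=2$ and $\epsilon^{-2}$ at $p=\infty$. We will see that for $p\ge3$ there are polynomially harder instances, and that they have only logarithmic dimension.

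### Previous work

The sampling probabilities of [6] are closely related to the sensitivities of Langberg and Schulman [11]. Much of the literature concerns *strong coresets*, which are accurate for all queries at once. In Euclidean space of high dimension these need $\Omega(\epsilon^{-2})$ points [7]. In dimension $d$, Huang et al. [9] obtain $\tilde O(\sqrt d/\epsilon)$ points, and smaller sizes are possible for constant $d$ [1].

Improvements over independent sampling usually come from discrepancy. Phillips and Tai [16] and Karnin and Liberty [10] used it to obtain a $1/\epsilon$ dependence for positive definite kernels. Charikar, Kapralov and Waingarten [5] did so with per-query relative error for smooth radial kernels, which they write as mixtures of Gaussians. Our sample follows this approach. However, $e^{-\|x-y\|_p^p}$ is positive definite only for $p\le2$ [17]. For $2<p<\infty$ we know of no earlier dimension-free bound with exponent below $2$, and of no lower bound beyond the instance above.

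Li, Wang and Woodruff [13] derived space lower bounds for subspace sketches from the spectrum of a kernel on a cube of logarithmic dimension. Our lower bound also passes from singular values to bits. Tensor products were used for discrepancy lower bounds by Matoušek, Nikolov and Talwar [15].

### Contributions and overview

Fix $1<p<\infty$. The *$\ell_p$-product* of two metric spaces has distance $(\mathrm{dist}_1^p+\mathrm{dist}_2^p)^{1/p}$. A family $\mathcal M$ of metric spaces, not all singletons, is *$p$-closed* if every rescaled member and every $\ell_p$-product of two members embeds isometrically in a member. The spaces $\ell_p^d$, $d\ge1$, form such a family. So do matrices under the Schatten $p$-norm and, with $p=2$, products of circles (flat tori).

A *configuration* is a pair $\mu,\nu$ of finitely supported probability distributions on a member. For a kernel $A$, let $A_{\mu\nu}$ be the matrix with entries $\sqrt{\mu(z)\nu(v)}\,A(z,v)$. We write $s_1\ge s_2\ge\cdots$ for singular values and set
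$$G(z,v)=e^{-\mathrm{dist}(z,v)^p}.$$
The *threshold* of $\mathcal M$ is
$$\sigma(\mathcal M)=\min\Big\{a\in[1,2]\;:\;\sum_i s_i(G_{\mu\nu})^a\le1\ \text{ for every configuration}\Big\}.\tag{1}$$
The condition holds for $a=2$ because $G\le1$. It is preserved under limits and when $a$ increases.

Our first theorem shows that the threshold is the optimal exponent, both for sample size and for storage.

**Theorem 1.1.** *Let $1<p<\infty$, let $\mathcal M$ be $p$-closed, and let $\sigma=\sigma(\mathcal M)$.*

*(a) For every $X\in\mathcal M$, multiset $V$ in $X$ and $\epsilon\in(0,1/2)$, there is a random weighted sample of size $O(\epsilon^{-\sigma}\log^8(1/\epsilon))$, with positive weights, that has the following property. For each $z\in X$, the estimate $\hat W(z)$ is unbiased, has CV at most $\epsilon$, and satisfies*
$$\Pr\big[|\hat W(z)-W(z)|>t\epsilon W(z)\big]\le2e^{-t^2/2}\qquad(t>0).$$

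*(b) For every $\eta>0$ there is a finite subset $Z$ of a member such that, for all small enough $\epsilon$, the following holds in an $\ell_p$-product $X$ of $O(\log(1/\epsilon))$ copies of $Z$. Suppose a randomized summary of multisets $V$ in $X$ returns $W(z)/n$ within relative error $\epsilon$ with probability at least $2/3$, for each fixed $z\in X$. Then its worst-case length is at least $\epsilon^{-\sigma+\eta}$ bits. A weighted sample with this guarantee has worst-case size at least $\epsilon^{-\sigma+\eta}$, even with arbitrary real weights.*

Part (a) is an existence statement, and we make no claim about preprocessing time. Its inclusion probabilities are those of [6] up to constants, and the gain comes from correlating the choices. We describe the sample in Section 2 and analyze it in Section 3. Section 4 proves part (b), by showing that any single violation of the inequality in (1) becomes a hard instance in high powers.

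Let $\sigma(p)$ be the threshold of the spaces $\ell_p^d$. For this family the hard instances have dimension $O(\log(1/\epsilon))$. We estimate $\sigma(p)$ in Section 5.

**Theorem 1.2.** *The threshold of $\ell_p$ satisfies the following.*

- *For $1<p\le2$, $\sigma(p)=1$.*
- *For $p>2$, $\;2p/(p+2)\le\sigma(p)\le2-2^{-O(p)}$. As $p\downarrow2$, $\;\sigma(p)\le1+O((p-2)^{1/5})$.*
- *For $p\ge3$, $\;\sigma(p)>2p/(p+2)$. For all sufficiently large $p$, $\;\sigma(p)>2-1.27/p$.*

For comparison, $2p/(p+2)=2-(4+o(1))/p$. Section 6 treats the two extreme values of the threshold.

**Theorem 1.3.** *Let $1<p<\infty$. A $p$-closed family has threshold $1$ if and only if $(X,\mathrm{dist}^{p/2})$ embeds isometrically in Hilbert space for every member $X$. For $p\ne2$, the Schatten $p$-norms have threshold $2$.*

For example, flat tori of unbounded dimension need polynomially larger samples than Euclidean spaces. Section 6 also explains why the gap for large $p$ will be hard to close from above: replacing $2^{-O(p)}$ by $2^{-o(p)}$ would give a superlogarithmic Arthur–Merlin communication lower bound for inner product.

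In Theorem 1.1 and Sections 2–4, implicit constants may depend on $p$, $\mathcal M$ and $\eta$.

## 2 Constructing the sample

For a real or complex matrix $A$ with $N$ columns, $\gamma_2(A)$ is the least $T$ for which $A(z,v)=\langle\varphi_z,\psi_v\rangle$ with $\|\varphi_z\|_2\le T$ and $\|\psi_v\|_2\le1$. We use the following standard facts.

- **(F1)** $\gamma_2$ is a norm, and it is submultiplicative under entrywise products. It does not increase when we pass to a submatrix, pad with zeros, or multiply rows and columns by scalars of modulus at most $1$. For a block diagonal matrix it is the maximum over the blocks.
- **(F2)** $\gamma_2(A)$ is at most the largest Euclidean norm of a row, and hence at most $\sqrt N\max|A(z,v)|$.
- **(F3)** For a finite real matrix, $\gamma_2(A)=\max_{\mu,\nu}\|A_{\mu\nu}\|_{\rm tr}$, where $\|\cdot\|_{\rm tr}$ is the sum of the singular values [12].
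- **(F4)** If $A$ has infinitely many rows, $\gamma_2(A)$ is the supremum over finite sets of rows. This follows from compactness of the set of possible Gram matrices of the $\psi_v$.

We also use the Gram–Schmidt walk [4]. For any vectors $y_i$ of Euclidean norm at most $1$, it produces random signs $\chi_i$ such that
$$\mathbb E\exp\Big\langle\theta,\sum_i\chi_iy_i\Big\rangle\le\exp(C\|\theta\|_2^2)\quad\text{for all }\theta,\tag{2}$$
where $C$ is an absolute constant. Multiplying all the signs by one more uniform sign preserves (2) and ensures $\mathbb E\chi_i=0$.

Let $o$ minimize $W$ over $V$. If $W(o)=0$, one point is an exact sample. Otherwise we rescale so that $W(o)=n$ and put $\lambda(x)=1+\mathrm{dist}(x,o)$. Copies of a point of $V$ are treated as distinct elements. The algorithm rounds probabilities one binary level at a time, as in [14].

> **Algorithm 1: Balanced weighted sample.** The input is $V$ and an integer $k\ge2$.
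>
> 1. For each $v\in V$, let $\pi_v$ be the smallest power of two that is at least $\min\{1,k\lambda(v)/n\}$. Set $x_v\gets\pi_v$, and let $2^{-J}=\min_v\pi_v$.
> 2. For $j=J,J-1,\dots,1$:
>    - Let $U_j=\{v:x_v=2^{-j}\}$. Take an optimal $\gamma_2$ factorization $\langle\varphi_z,\psi_v\rangle$ of the matrix $\mathrm{dist}(z,v)/(\lambda(z)\pi_v)$ on $X\times U_j$.
>    - Split $U_j$ into pairs $(u,v)$ and at most one singleton $v$. Draw signs as in (2) for the vectors $(\psi_u-\psi_v)/2$ of the pairs and $\psi_v/2$ of the singleton.
>    - The singleton and the first element of each pair receive the drawn sign, and second elements receive the opposite sign. Call these signs $\chi_v$, and set $x_v\gets x_v+2^{-j}\chi_v$ for $v\in U_j$.
> 3. Return $S=\{v:x_v=1\}$ with weights $1/\pi_v$.

**Sample size and bias.** Each update doubles $x_v$ or sets it to zero, so in the end $x_v\in\{0,1\}$. Since $\sum_v\lambda(v)=2n$, initially $\sum_vx_v\le4k$. Round $j$ increases this sum by at most $2^{-j}$. Hence
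$$|S|\le5k,\qquad|U_j|\le5k\,2^j.\tag{3}$$
Each $x_v$ is a martingale. Therefore $\Pr[v\in S]=\pi_v$, and $\hat W(z)$ is unbiased.

## 3 Correctness

We say that $\mathcal M$ has *growth* $b\in[0,1/2]$ if $\gamma_2(G|_{X\times U})=O(N^b)$ for every member $X$ and every set $U$ of at most $N$ of its points. Since $\mathcal M$ is closed under scaling, the same bound then holds for $e^{-t\,\mathrm{dist}^p}$, uniformly in $t\ge0$.

By (1) and Hölder's inequality, every configuration satisfies
$$\sum_{i\le r}s_i(G_{\mu\nu})\le r^{1-1/\sigma}\qquad\text{for all }r.\tag{4}$$
With (F3) and (F4), this shows that $\mathcal M$ has growth $1-1/\sigma$.

We transfer a growth bound from $G$ to the distance through the identity
$$x=\kappa\int_0^\infty\big(1-e^{-tx^p}\big)\,t^{-1-1/p}\,dt\qquad(x\ge0),\tag{5}$$
where $\kappa>0$ depends only on $p$. In the next three lemmas $\mathcal M$ has growth $b$, and $N\ge2$.

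**Lemma 3.1.** *A distance matrix with at most $N$ columns and entries at most $\Delta$ has $\gamma_2=O(\Delta N^b\log^2N)$.*

*Proof.* Rescale so that $\Delta=1$, and let $E_t=e^{-t\,\mathrm{dist}^p}$ entrywise. The range $t\ge1$ of (5) contributes $O(N^b)$.

For $t\le1$, let $P_t$ be the Taylor polynomial of $E_t$ in $t$, of degree $\ell=\lceil\log_2N\rceil$. The entries of $E_t-P_t$ have absolute value at most $t/(\ell+1)!\le t/N$. By (F2), $\gamma_2(E_t-P_t)\le t$, so $\gamma_2(P_t)=O(N^b)$ on $[0,1]$.

Markov's inequality states that $\max|P'|\le2\ell^2\max|P|$ on $[0,1]$ for real polynomials of degree $\ell$. Applying it to every linear functional of $P_t$ gives $\gamma_2(P_0-P_t)=O(t\ell^2N^b)$. The same bound follows for $E_0-E_t$. Since $t^{-1/p}$ is integrable on $[0,1]$, the lemma follows from (5). ∎

**Lemma 3.2.** *The kernel $K(z,v)=\mathrm{dist}(z,v)/(\lambda(z)\lambda(v))$, restricted to at most $N$ columns, has $\gamma_2=O(N^b\log^4N)$.*

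*Proof.* The triangle inequality gives $|\mathrm{dist}(z,v)-\lambda(z)|\le\lambda(v)$, so $|K(z,v)-1/\lambda(v)|\le1/\lambda(z)$. By (F2), the rows with $\lambda(z)>\sqrt N$ form a matrix with $\gamma_2\le2$. The symmetric inequality handles the columns with $\lambda(v)>\sqrt N$.

Split the remaining entries into $O(\log^2N)$ blocks, according to $\lambda(z)\in[2^i,2^{i+1})$ and $\lambda(v)\in[2^j,2^{j+1})$. The distances in such a block are at most $4\cdot2^{i+j}$. By Lemma 3.1 and (F1), the corresponding block of $K$ has $\gamma_2=O(N^b\log^2N)$. Summing over the blocks proves the lemma. ∎

**Lemma 3.3.** *The guarantees of Theorem 1.1(a) hold with sample size $O(\epsilon^{-1/(1-b)}\log^8(1/\epsilon))$.*

*Proof.* Fix $z$. The triangle inequality gives
$$n=W(o)\le\frac1n\sum_{u\in V}W(u)\le2W(z),\qquad n\,\mathrm{dist}(z,o)\le W(z)+W(o)\le3W(z).$$
Thus $n\lambda(z)\le5W(z)$.

The quantity $\sum_vx_v\,\mathrm{dist}(z,v)/\pi_v$ starts at $W(z)$ and ends at $\hat W(z)$. Round $j$ changes it by
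$$2^{-j}\lambda(z)\Big\langle\varphi_z,\sum_{v\in U_j}\chi_v\psi_v\Big\rangle.$$
Every $v\in U_j$ has $\pi_v<1$, and so $\pi_v\ge k\lambda(v)/n$. The matrix factorized in round $j$ is therefore $K$ with each column multiplied by a number at most $n/k$. By Lemma 3.2 and (3),
$$\|\varphi_z\|_2=O\Big(\frac nk\,(k2^j)^b\log^4(k2^j)\Big).$$

Apply (2) in each round, conditionally on the earlier rounds. We obtain $\mathbb E\,e^{\theta(\hat W(z)-W(z))}\le e^{\theta^2\tau^2/2}$ for all real $\theta$, where
$$\tau^2=O\Big(\frac{W(z)^2}{k^2}\sum_{j\ge1}4^{-j}(k2^j)^{2b}\log^8(k2^j)\Big)=O\big(W(z)^2k^{2b-2}\log^8k\big).$$
A value of $k$ of the stated order makes $\tau\le\epsilon W(z)$. This gives both the variance bound and the tail bound. ∎

Theorem 1.1(a) is the case $b=1-1/\sigma$.

## 4 Hardness of summarizing average distances

We first construct distance matrices with many large singular values. We then show that such matrices force long summaries.

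**Lemma 4.1.** *For every $\eta>0$ there are a configuration $\mu,\nu$ on a finite set $Z$, and constants $N\ge2$, $a\ge1$ and $\theta\in(0,1)$ with $a\theta>\sigma-\eta$, such that the following holds. For large even $m$, the matrix $D=\mathrm{dist}_{\mu^m\nu^m}$ of the $\ell_p$-product $Z^m$ satisfies*
$$s_r(D)=\Omega(N^{-m/a}/m)\qquad\text{for }r=\lfloor N^{\theta m}\rfloor.$$

*Proof.* For a configuration on $Z$, put $G_t=(e^{-t\,\mathrm{dist}^p})_{\mu\nu}$. By (5),
$$D=\kappa\int_0^\infty\big(G_0^{\otimes m}-G_t^{\otimes m}\big)\,t^{-1-1/p}\,dt.\tag{6}$$

Suppose first that $\sigma=1$. Let $\mu=\nu$ be uniform on two points at distance $1$. The eigenvalues of $G_t$ are $(1\pm e^{-t})/2$. The characters of the cube diagonalize every matrix in (6), and $G_0^{\otimes m}$ vanishes on the nonconstant ones. So $2^m-1$ eigenvalues of $D$ have absolute value at least
$$\kappa\int_m^\infty\Big(\frac{1-e^{-t}}2\Big)^mt^{-1-1/p}\,dt=\Omega(2^{-m}/m).$$
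Take $N=2$, $a=1$ and $\theta$ close to $1$.

Now suppose that $\sigma>1$, and fix $a\in(1,\sigma)$. Write $\|A\|_{(r)}=\sum_{i\le r}s_i(A)$, which is a norm.

*Choosing the configuration.* We claim that some configuration and some integer $N$ satisfy
$$\|G_1\|_{(N)}>N^{1-1/a}.$$
Otherwise $s_i(G_1)\le i^{-1/a}$ in every configuration, and so $\sum_is_i(G_1)^a\le1+\ln\mathrm{rank}(G_1)$. Applied to the $m$-th power of a configuration, this reads
$$\Big(\sum_is_i(G_1)^a\Big)^m\le1+m\ln\mathrm{rank}(G_1).$$
Letting $m\to\infty$ gives $\sum_is_i(G_1)^a\le1$ for every configuration, contrary to $a<\sigma$.

Fix such a configuration and $N$. Since $s_1(G_1)\le1$, we have $N\ge2$. Let $Y$ be obtained from $G_1$ by replacing its first $N$ singular values by $1$ and the others by $0$. Then $\langle Y,G_1\rangle>N^{1-1/a}$ in the entrywise inner product. By continuity, $\langle Y,G_t\rangle\ge N^{1-1/a}$ on an interval $[1,t_1]$ with $t_1>1$.

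*Taking powers.* Write (6) as $D=E-F$, where
$$F=\kappa\int_{1/m}^\infty G_t^{\otimes m}\,t^{-1-1/p}\,dt.$$
We have $\|G_0\|_{\rm tr}=1$ and $\|G_t-G_0\|_{\rm tr}=O(t)$. For $t\le1/m$ it follows that
$$\|G_t^{\otimes m}-G_0^{\otimes m}\|_{\rm tr}\le(1+O(t))^m-1=O(mt).$$
Integrating, and adding the contribution of $G_0^{\otimes m}$ over $t\ge1/m$, gives $\|E\|_{\rm tr}=O(m)$.

Let $M=N^m$. Because $m$ is even, $\langle Y^{\otimes m},G_t^{\otimes m}\rangle=\langle Y,G_t\rangle^m$ is nonnegative for every $t$. Different values of $t$ therefore cannot cancel, and $\langle Y^{\otimes m},F\rangle=\Omega(M^{1-1/a})$. The matrix $Y^{\otimes m}$ has rank at most $M$ and operator norm $1$. Hence
$$\|D\|_{(M)}\ge\langle Y^{\otimes m},F\rangle-\|E\|_{\rm tr}=\Omega(M^{1-1/a}).$$

*Removing the top of the spectrum.* Each $G_t^{\otimes m}$ with $t>0$ is the matrix of a configuration. By (4), $\|D\|_{(r)}=O(m\,r^{1-1/\sigma})$. Choose $0<\theta<(1-1/a)/(1-1/\sigma)$ and $r=\lfloor M^\theta\rfloor$. Then $\|D\|_{(r)}=o(M^{1-1/a})$, and
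$$M\,s_r(D)\ge\|D\|_{(M)}-\|D\|_{(r)}=\Omega(M^{1-1/a}).$$
As $a\to\sigma$ we may let $\theta\to1$, so $a\theta>\sigma-\eta$ can be arranged. ∎

A summary is a bit string computed from $V$ by a randomized procedure. The query algorithm sees the summary and $z$, and may use fresh random bits.

**Lemma 4.2.** *Let $X$ be a finite metric space of diameter $1$, let $\delta\in(0,1)$, and suppose that $D=\mathrm{dist}_{\mu\nu}$ has $s_r(D)\ge6\delta$. Suppose a summary of at most $B$ bits returns $W(z)/n$ within additive error $\delta$ with probability at least $2/3$, for each $V$ and $z$. Then*
$$r=O\big((B+1)\log|X|+\log(1/\delta)\big).$$

*Proof.* For a distribution $\pi$ on $X$, let $f_\pi(z)=\sum_v\pi(v)\,\mathrm{dist}(z,v)$. If $\pi$ is rational, this is the average distance function of a multiset.

Draw $L=O(\log|X|)$ independent summaries of that multiset. By Hoeffding's inequality and a union bound, some outcome has the following property for all $z$: querying a uniformly chosen one of the $L$ summaries succeeds with probability greater than $1/2$. The median of the answer distribution, clipped to $[0,1]$, is then within $\delta$ of $f_\pi(z)$. It is determined by the $L$ summaries.

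Thus there is a set of at most $2^{(B+1)L}$ functions $X\to[0,1]$ that approximates every such $f_\pi$ uniformly within $\delta$. By continuity, the same set works for all $\pi$.

Let $\|u\|_2\le1$. Then $\sum_v\sqrt{\nu(v)}\,|u_v|\le1$. Separating the positive and negative entries of $u$ gives
$$(Du)(z)=\sqrt{\mu(z)}\,\big(\alpha f_\pi(z)-\alpha'f_{\pi'}(z)\big)$$
with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$. Replace the two functions by their approximations, and round $\alpha,\alpha'$ down to multiples of $\delta$. This moves $Du$ by at most $3\delta$ in Euclidean norm.

The image of the unit ball under $D$ is therefore covered by $2^{2(B+1)L}(2/\delta)^2$ balls of radius $3\delta$. The image contains an $r$-dimensional ball of radius $6\delta$. Comparing volumes, at least $2^r$ balls are needed. ∎

*Proof of Theorem 1.1(b).* Take $X=Z^m$ from Lemma 4.1. Its diameter is $O(m)$. After rescaling it to $1$, we have $s_r(D)\ge cN^{-m/a}/m^2$ for a constant $c>0$. Let $m$ be the largest even integer for which this bound is at least $12\epsilon$. Then
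$$m=\Theta(\log(1/\epsilon)),\qquad\log|X|=O(\log(1/\epsilon)),\qquad r=\epsilon^{-a\theta+o(1)}.$$
Relative error $\epsilon$ implies additive error $\epsilon$. Lemma 4.2 with $\delta=2\epsilon$ gives $B\ge\epsilon^{-a\theta+o(1)}$, which exceeds $\epsilon^{-\sigma+\eta}$ for small $\epsilon$.

Next consider a weighted sample of at most $k$ points. Clip each estimate $\hat W(z)/n$ to $[0,1]$ and round it down to a multiple of $\epsilon$. A successful estimate now has additive error at most $2\epsilon$.

There are at most $|X|^k$ choices of the points. For each choice, all the rounded estimates are determined by the position of the vector $w/n\in\mathbb R^k$ relative to $h=O(|X|/\epsilon)$ hyperplanes. Such an arrangement has at most $(2h+1)^k$ faces. The rounded estimates thus form a summary of $O(k\log(1/\epsilon))$ bits, and Lemma 4.2 gives $k\ge\epsilon^{-a\theta+o(1)}$. ∎

Comparing this lower bound with Lemma 3.3 gives a way to bound the threshold from above.

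**Corollary 4.3.** *If a $p$-closed family has growth $b$, its threshold is at most $1/(1-b)$.*

## 5 The threshold of $\ell_p$

We now prove Theorem 1.2. For $p\le2$, the kernel $G$ is positive definite [17] and has unit diagonal. Hence $\gamma_2(G)\le1$, and (F3) gives $\sigma(p)=1$. From here on $p>2$.

### 5.1 Four points on a line

To prove $\sigma(p)>a$, it suffices to find a $2\times2$ matrix $G_{\mu\nu}$ with $s_1^a+s_2^a>1$. We obtain $s_1$ and $s_2$ from the Frobenius norm and the determinant.

**Lemma 5.1.** *For $p>2$ we have $\sigma(p)\ge2p/(p+2)$. The inequality is strict for $p\ge3$.*

*Proof.* Let $y=3^{-1/p}$, and let $x\downarrow0$ with $p$ fixed. Let $\mu$ be uniform on $\{x,-x\}$. Let $\nu$ put mass $q=px^p/(1-e^{-2/3})$ on $y$ and mass $1-q$ on $0$. Then
$$s_1^2+s_2^2=(1-q)e^{-2x^p}+q\big(e^{-2/3}+o(1)\big)=1-(p+2+o(1))x^p,$$
$$s_1s_2=\tfrac12\sqrt{q(1-q)}\,e^{-x^p}\big(e^{-(y-x)^p}-e^{-(y+x)^p}\big)=(1+o(1))\sqrt q\,x\,p\,y^{p-1}e^{-1/3}.$$
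It follows that $s_1\to1$ and
$$s_2^2=(1+o(1))\,\rho\,p^{1+2/p}x^{p+2},\qquad\text{where }\rho=\frac{(p/3)^{2-2/p}}{e^{2/3}-1}.$$
In particular $s_2^2=o(x^p)$, so $s_1^a=1-\big(\tfrac a2(p+2)+o(1)\big)x^p$.

If $a<2p/(p+2)$, then $s_2^a/x^p\to\infty$. Thus $s_1^a+s_2^a>1$ for small $x$.

If $a=2p/(p+2)$, then
$$s_1^a+s_2^a=1+px^p\big(\rho^{p/(p+2)}-1+o(1)\big).$$
Since $e^2<8$, the denominator of $\rho$ is less than $1$. So $\rho>1$ for $p\ge3$, and again the sum exceeds $1$. ∎

In powers of this example, the data points are sparse two-valued vectors and the queries are sign vectors with small entries.

**Lemma 5.2.** *For all sufficiently large $p$, $\;\sigma(p)>2-1.27/p$.*

*Proof.* Let $p\to\infty$, and put $x^p=p3^{-p}$ and $q=p3^{-p/2}$. Let $\mu$ give masses $1-q,q$ to $x,-x$, and let $\nu$ give masses $1-q,q$ to $0,2x$. Three of the four distances equal $x$. The fourth, between the two light points, equals $3x$. Therefore
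$$s_1^2+s_2^2\ge e^{-2x^p}(1-q^2)=1-(1+o(1))q^2,$$
$$s_1s_2=q(1-q)e^{-2x^p}\big(1-e^{-(3^p-1)x^p}\big)=(1+o(1))q.$$
Hence $s_2=(1+o(1))q$. For $a=2-1.27/p$ we have $s_2^{a-2}\to3^{0.635}>2$. Thus, for large $p$,
$$s_1^a+s_2^a\ge s_1^2+s_2^2+s_2^2\,(s_2^{a-2}-1)>1.\qquad∎$$

### 5.2 Points in a ball

For the upper bounds we compare $G$ with a Gaussian kernel. Let $\Phi$ apply the map $x\mapsto\mathrm{sgn}(x)|x|^{p/2}$ to each coordinate. Then
$$\|z-v\|_p^p=\|\Phi(z)-\Phi(v)\|_2^2+\sum_jh(z_j,v_j).\tag{7}$$
Here $h(x,y)=0$ if $xy=0$. Otherwise, with $t(x,y)=\big|\ln|x/y|\big|$,
$$h(x,y)=\max(|x|,|y|)^p\,B_{\mathrm{sgn}(xy)}(t(x,y)),\qquad B_\pm(t)=(1\mp e^{-t})^p-(1\mp e^{-pt/2})^2.$$

We control the second term of (7) by embedding it in an analytic family, following Stein's interpolation method [18]. In this subsection implicit constants are absolute.

**Lemma 5.3.** *Let $u,g\in(0,1]$, and suppose that $|B_\pm(t)|,|B_\pm'(t)|\le\beta e^{-ut}$ for all $t\ge0$. If the rows and the at most $N$ columns of $G$ all lie in a ball of radius $R$, then*
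$$\gamma_2(G)\le\exp\big(O(p^2\beta R^p/\sqrt g)\big)\,N^{\frac12-\frac u{p+2g}}.$$

*Proof.* By (F4) we may assume there are finitely many rows. Translate the center of the ball to the origin. For complex $w$ with imaginary part $\omega$, define
$$A_w(z,v)=\sum_{j:\,z_jv_j\ne0}h(z_j,v_j)\,e^{-w\,t(z_j,v_j)}.$$
The Gaussian kernel has $\gamma_2\le1$. By (7) and (F1), it suffices to bound $\gamma_2(e^{-A_0})$, where exponentials are entrywise.

On the line $\mathrm{Re}\,w=-u$,
$$|A_w(z,v)|\le\beta\sum_j\max(|z_j|,|v_j|)^p\le2\beta R^p.$$

On the line $\mathrm{Re}\,w=p/2-u+g$, the $j$-th term of $A_w$ equals $|z_jv_j|^{p/2}f_\pm(\ln|z_j/v_j|)$, where
$$f_\pm(t)=B_\pm(|t|)\,e^{(u-g-i\omega)|t|}.$$
The function $f_\pm$ is Lipschitz, and both $f_\pm$ and $f_\pm'$ are $O(\beta(1+|\omega|)e^{-g|t|})$. By Cauchy–Schwarz and Plancherel, $f_\pm(t)=\int\hat f_\pm(\xi)e^{i\xi t}\,d\xi$ with
$$\int|\hat f_\pm|=O(\|f_\pm\|_2+\|f_\pm'\|_2)=O\big(\beta(1+|\omega|)/\sqrt g\big).$$

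Fix $\xi$ and one of the four sign patterns of $(z_j,v_j)$. The sum of $|z_j|^{p/2+i\xi}|v_j|^{p/2-i\xi}$ over the coordinates with that pattern is the inner product of a vector depending only on $z$ with a vector depending only on $v$. Both vectors have norm at most $R^{p/2}$. Integrating over $\xi$, we get on this line
$$\gamma_2(A_w)\le L(1+|\omega|),\qquad L=O(\beta R^p/\sqrt g).$$
We may assume $L\ge2\beta R^p$.

Consider $F_w=e^{Lw^2}e^{-A_w}$. It is analytic, and bounded on the strip between the two lines. On the left line, (F2) gives $\gamma_2(F_w)\le e^{2L}\sqrt N$. On the right line $\mathrm{Re}\,w\le p$, and submultiplicativity gives
$$\gamma_2(F_w)\le\exp\big(L(p^2-\omega^2+1+|\omega|)\big)\le e^{L(p^2+2)}.$$

Apply Hadamard's three lines theorem to the linear functionals of $F_w$. At $w=0$ the right line has weight $u/(p/2+g)$. Hence
$$\gamma_2(F_0)\le e^{O(p^2L)}\,\big(\sqrt N\big)^{1-u/(p/2+g)},$$
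which is the claimed bound. ∎

### 5.3 Arbitrary point sets

We remove the assumption on the radius in two ways. The first extracts dense clusters, as in data-dependent hashing [2]. The second grows balls, as in [3].

**Lemma 5.4.** *For $p>2$, $\;\sigma(p)\le2-2^{-O(p)}$.*

*Proof.* The hypothesis of Lemma 5.3 holds with $u=1$ and $\beta=p2^p$. Taking $g=1$, a block of $G$ whose rows and columns lie in a ball of radius $2R$ has
$$\gamma_2\le e^{\Lambda R^p}N^{\frac12-\frac1{p+2}},\qquad\Lambda=2^{O(p)}.$$
Put $\alpha=1/((p+2)(\Lambda+3))$ and $R^p=\alpha\ln N$.

Given $N$ columns, repeat the following step as long as possible. Find a ball of radius $R$ that contains more than $N^{1-2\alpha}$ of the remaining columns, and remove those columns as a cluster. There are at most $N^{2\alpha}$ clusters.

Each cluster forms a block with the rows that lie within $2R$ of the center of its ball. The $\gamma_2$ norms of these blocks sum to at most
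$$N^{2\alpha+\Lambda\alpha+\frac12-\frac1{p+2}}=N^{\frac12-\alpha}.$$

Outside the blocks, each row has at most $N^{1-2\alpha}$ columns within distance $R$, and its other entries are at most $N^{-\alpha}$. By (F2), this part has $\gamma_2\le\sqrt2N^{1/2-\alpha}$. So $\ell_p$ has growth $1/2-\alpha$, and Corollary 4.3 gives $\sigma(p)\le2/(1+2\alpha)$. ∎

**Lemma 5.5.** *As $\tau\downarrow0$, $\;\sigma(2+\tau)\le1+O(\tau^{1/5})$.*

*Proof.* The functions $B_\pm$ vanish identically when $p=2$. For $p\in[2,3]$, differentiation shows that $\partial_pB_\pm$ and $\partial_pB_\pm'$ are $O((1+t)e^{-t})$. Put $p=2+\tau$ and $g=\tau^{1/5}$. The hypothesis of Lemma 5.3 then holds with $u=1-g$ and $\beta=O(\tau/g)$.

Let $k=\lceil1/g\rceil$ and $R^p=\ln N$. A block of $G$ within a ball of radius $2kR$ has
$$\gamma_2\le N^{O(\tau g^{-3/2}k^p)+O(g)}=N^{O(g)}.$$

We cluster the $N$ columns in rounds. At the start of a round, all unclustered columns are active. While an active column $v$ exists, choose $0\le i<k$ such that the number of active columns within $2R(i+1)$ of $v$ is at most $N^{1/k}$ times the number within $2Ri$. Such an $i$ exists because these counts lie between $1$ and $N$. The active columns of the inner ball become a cluster, and all columns of the outer ball are deactivated.

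Each round clusters at least an $N^{-1/k}$ fraction of the remaining columns, so there are $O(N^{1/k}\log N)$ rounds. Clusters of the same round are more than $2R$ apart. Pair each cluster with the rows within distance $R$ of it. The blocks of one round then form a block diagonal matrix, and each block lies in a ball of radius $2kR$. All entries outside the blocks are at most $1/N$.

By (F1) and (F2), $\gamma_2(G)=O(N^{O(g)}\log N)$. So the growth is $O(g)$, and Corollary 4.3 applies. ∎

Lemmas 5.1, 5.2, 5.4 and 5.5 complete the proof of Theorem 1.2.

## 6 Extensions and Comments

### 6.1 The extreme values of the threshold

*Proof of Theorem 1.3.* Schoenberg [17] proved that $(X,\mathrm{dist}^{p/2})$ embeds isometrically in Hilbert space if and only if $e^{-t\,\mathrm{dist}^p}$ is positive definite for all $t>0$. If this holds for every member, then $\gamma_2(G)\le1$ and $\sigma=1$.

Otherwise, after rescaling, $G$ has a negative eigenvalue on some finite set. Let $\mu=\nu$ be uniform on that set. The symmetric matrix $G_{\mu\nu}$ has trace $1$, so its singular values sum to more than $1$. Hence $\sigma>1$.

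For the Schatten norms, let $\mathsf X,\mathsf Z$ be the Pauli matrices. For $x,y\in\{0,1\}^m$, put
$$P_x=\mathsf X^{x_1}\otimes\cdots\otimes\mathsf X^{x_m}\otimes I,\qquad Q_y=\mathsf Z^{y_1}\otimes\cdots\otimes\mathsf Z^{y_m}\otimes\mathsf Z.$$
Scale the norm so that the identity has norm $1$.

If $\langle x,y\rangle$ is even, then $P_x$ and $Q_y$ commute and their product has trace zero. Half of the singular values of $P_x-Q_y$ are $2$ and half are $0$, so $\mathrm{dist}^p=2^{p-1}$. If $\langle x,y\rangle$ is odd, they anticommute. Then $(P_x-Q_y)^2=2I$, so $\mathrm{dist}^p=2^{p/2}$.

For $p\ne2$ these two values differ. Thus $G(P_x,Q_y)=\alpha+\beta(-1)^{\langle x,y\rangle}$, where $\beta\ne0$ does not depend on $m$. Take uniform $\mu,\nu$ and let $N=2^m$. Then $G_{\mu\nu}$ is a rank one perturbation of $\beta/N$ times a Hadamard matrix, so it has $N-1$ singular values of size at least $|\beta|/\sqrt N$. For every $a<2$, this violates the inequality in (1) once $N$ is large. ∎

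### 6.2 All queries at once

The tail bound in Theorem 1.1(a) yields strong coresets. For $p=2$ the next corollary gives the $\tilde O(\sqrt d/\epsilon)$ size of [9].

**Corollary 6.1.** *Let $1<p<\infty$ and $\epsilon\in(0,1/2)$. Every multiset in $\ell_p^d$ has a weighted sample of size $(\sqrt d/\epsilon)^{\sigma(p)}\,\mathrm{polylog}(d/\epsilon)$ whose relative error is at most $\epsilon$ for all queries simultaneously. For $d=\lceil\log^2(1/\epsilon)\rceil$, the optimal worst-case size of such a sample is $\epsilon^{-\sigma(p)\pm o(1)}$.*

*Proof.* Normalize $W(o)=n$. Take an $\epsilon$-net of the ball of radius $1/\epsilon$ around $o$ that contains $o$ and a boundary point $z_0$. It can be chosen with $\epsilon^{-O(d)}$ points. Apply Theorem 1.1(a) with accuracy $\epsilon/O(\sqrt{d\log(1/\epsilon)})$. By a union bound, some sample has relative error at most $\epsilon$ on the whole net.

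Let $T$ be its total weight. For all $z$,
$$|\hat W(z)-T\,\mathrm{dist}(z,o)|\le\hat W(o)\le2n,\qquad|W(z)-n\,\mathrm{dist}(z,o)|\le n.$$
Accuracy at $z_0$ gives $T=(1\pm O(\epsilon))n$. The two inequalities then give relative error $O(\epsilon)$ outside the ball. Inside the ball the same bound follows from the net, since $W$ and $\hat W$ are $O(n)$-Lipschitz and $W\ge n/2$. Rescaling $\epsilon$ proves the upper bound. The lower bound is Theorem 1.1(b). ∎

### 6.3 A barrier for large $p$

Theorem 1.2 places $2-\sigma(p)$ between $2^{-O(p)}$ and $O(1/p)$. We relate the lower end of this range to communication complexity.

An Arthur–Merlin protocol of cost $c$ is a random union of $2^c$ rectangles that classifies each input pair correctly with probability at least $2/3$. To our knowledge, no superlogarithmic lower bound on this cost is known for an explicit function; see [8].

**Lemma 6.2.** *If inner product modulo $2$ on $m$ bits has an Arthur–Merlin protocol of cost $c$, then $2-\sigma(p)=O(1/m)$ for $p=\log_2(5\cdot2^c+2)$.*

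*Proof.* Let $K=2^c$, $N=2^m$ and $H(x,y)=(-1)^{\langle x,y\rangle}$. By averaging, some union $U$ of rectangles $A_1\times B_1,\dots,A_K\times B_K$ agrees with the event $H=-1$ on at least $2/3$ of all pairs. Since $\mathbb EH\ge0$, this gives $\mathbb E[H\,1_{U^c}]\ge1/6$.

Map the inputs into $\ell_p$ using $K$ blocks of three coordinates. In block $j$, send $x$ to $K^{-1/p}e_1$ if $x\in A_j$, and to $K^{-1/p}e_2$ otherwise. Send $y$ to $-K^{-1/p}e_1$ if $y\in B_j$, and to $-K^{-1/p}e_3$ otherwise.

If $(x,y)$ lies in $\ell$ rectangles, then $\mathrm{dist}^p=2+(2^p-2)\ell/K=2+5\ell$. So $e^2G$ is within $0.01$ of $1_{U^c}$ in every entry. With uniform $\mu,\nu$, inequality (4) gives
$$0.15\,e^{-2}\le\mathbb E[HG]\le s_1(H_{\mu\nu})\,\|G_{\mu\nu}\|_{\rm tr}\le N^{1/2-1/\sigma(p)}.$$
Taking logarithms proves the lemma. ∎

A bound $\sigma(p)\le2-2^{-o(p)}$ would therefore imply $c=\omega(\log m)$.

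## 7 Conclusion

In families of metrics closed under scaling and $\ell_p$-products, with $1<p<\infty$, one inequality for singular values determines the optimal exponent for average distance queries. Correlated versions of the samples of [6] attain that exponent, and no summary achieves a smaller one in its number of bits. In $\ell_p$ the exponent is strictly between $1$ and $2$ for every finite $p>2$, and for $p\ge3$ it exceeds the value suggested by unit vectors.

The numerical value of $\sigma(p)$ for $p>2$ remains open. In particular, we do not know whether it equals $2p/(p+2)$ for $p$ slightly above $2$. We also leave open whether the samples can be computed efficiently.
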